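# Nonparametric Testing of Conditional Independence Given a Hidden Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y,Z)$ have a density that is $\beta$-Hölder in the covariate $Z\in[0,1]^d$, where $X$ and $Y$ take $m$ values. We study tests, based on $n$ observations, of the hypothesis that $X$ and $Y$ are independent given $Z$ and an unobserved variable with $k$ states. Minimax rates were previously known for $k=1$, which is ordinary conditional independence. We show that the critical radius in total variation is $(m/n)^{\beta/(2\beta+D)}$, where $D=d/2$ for $k=1$, $D=3d/4$ for $k=2$, and $D=d$ for every $k\ge3$. The first two rates are sharp up to constants and are attained in polynomial time. The third is sharp up to logarithmic factors. Thus testing is polynomially easier than estimation exactly when $k\le2$. Against alternatives that violate the rank constraints of the model, the sharp rate has $D=d-d/(2k)$ for every $k$. We also obtain the corresponding rates for continuous $X$ and $Y$.

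## 1 Introduction

Let $X$ and $Y$ take values in a space $\mathcal X$, and let $Z\in[0,1]^d$ be a covariate. Given $n$ i.i.d. copies of $(X,Y,Z)$, we wish to test
$$H_k:\quad X\perp Y\mid (Z,U)\ \text{ for some unobserved } U\in\{1,\dots,k\}.\tag{1.1}$$
In terms of the joint density, $H_k$ says that $p(x,y,z)=\sum_{i=1}^k a_i(x,z)b_i(y,z)$ with $a_i,b_i\ge0$. In other words, the matrix valued function $z\mapsto p_z:=p(\cdot,\cdot,z)$ has nonnegative rank at most $k$. The hypothesis occurs in several learning problems.

*Example 1. Causal discovery.* Two variables remain dependent after adjustment for the measured covariates. Rejecting $H_k$ shows that no hidden confounder with $k$ states explains the dependence. Simple confounders are used in this way in [11].

*Example 2. Mixtures of experts.* A gate that depends on $Z$ selects one of $k$ experts, and the expert emits two independent views. Then $H_k$ states that $k$ experts suffice.

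*Example 3. Drifting topic models.* A user $X$ and an item $Y$ are observed at time $Z$. Then $H_k$ is the $k$-topic model of [6], with time-dependent parameters.

Even $H_1$ cannot be tested without regularity assumptions [18]. Building on the discrete theory of [1], Neykov, Balakrishnan and Wasserman [15] found its critical radius for a scalar covariate and Lipschitz conditional laws. It is $(m/n)^{2/5}$ for $m\times m$ tables, and $n^{-2/7}$ for scalar continuous $X,Y$ with a Lipschitz density.

For $k\ge2$, the usual approach is to test or estimate the rank, see [9, 13]. Rank tests with a covariate are studied asymptotically in [4]. The null set is singular at matrices of rank below $k$, and the resulting calibration problem has been addressed in the absence of covariates [2, 5, 19]. Optimal rank detection rates are known for the spot covariance of a semimartingale [16], which is a different experiment. We know of no minimax rate for (1.1) with $k\ge2$. In particular, it was unclear whether the advantage of testing over estimation survives a hidden variable.

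We treat the *discrete case* $\mathcal X=\{1,\dots,m\}$ and the *continuous case* $\mathcal X=[0,1]^{d_0}$ together. All rates have the form
$$\psi_n(D)=\Big(\frac mn\Big)^{\frac{\beta}{2\beta+D}}\ \ \text{(discrete)},\qquad \psi_n(D)=n^{-\frac{\beta}{2\beta+d_0+D}}\ \ \text{(continuous)}.\tag{1.2}$$

In Section 3, we construct a low rank local polynomial estimator whose accuracy can be checked from the data. It yields a test of $H_k$ at the estimation rate $\psi_n(d)$, up to a logarithm.

In Section 4, we use this estimator to rescale the minors of $p_z$, and we estimate the integral of their squares. The resulting test detects violations of the rank constraint at the faster rate $\psi_n(d-d/(2k))$. For $k\le2$ we show that it detects every violation of $H_k$ at this rate.

In Section 5, we prove the lower bounds. Together, the results give the following critical radii.

| Hidden states | Critical radius | Discrete, $\beta=d=1$ | Continuous, $\beta=d=d_0=1$ |
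|---|---|---|---|
| $k=1$ | $\psi_n(d/2)$ | $(m/n)^{2/5}$ | $n^{-2/7}$ |
| $k=2$ | $\psi_n(3d/4)$ | $(m/n)^{4/11}$ | $n^{-4/15}$ |
| $k\ge3$ | $\psi_n(d)$, up to logarithms | $(m/n)^{1/3}$ | $n^{-1/4}$ |

Our main contribution is the last two rows, together with the sharp rate for rank violations. The two changes of exponent have different causes. The first is due to the singularities of the model. The second is due to its inequality constraints, which first appear at $k=3$.

## 2 Preliminaries

### 2.1 Notations

Integrals and densities refer to the uniform probability measures on $\mathcal X$ and $[0,1]^d$. For a kernel $f$ on $\mathcal X^2$, we write $\|f\|_1$ and $\|f\|_2$ for its $L_1$ and $L_2$ norms. For a matrix, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, and
$$\rho(f)=\Big(\sum_{i>k}\sigma_i(f)^2\Big)^{1/2}$$
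is the $\|\cdot\|_2$-distance from $f$ to rank at most $k$.

Let $\mathcal R_k$ be the set of kernels $\sum_{i\le k}a_i(x)b_i(y)$ with integrable factors, and let $\mathcal N_k$ be the subset with $a_i,b_i\ge0$. We use the same symbols for matrices. Positive constants $c,C,c_0,C_0,\dots$ depend only on $k,d,d_0$ and the parameters $\beta,L,\Lambda$ below.

### 2.2 The testing setting

**Definition 1.** Let $\ell=\lceil\beta\rceil-1$. A function on a unit cube belongs to the Hölder class $\Sigma(\beta,L)$ if its partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

Let $\mathcal P$ be the class of densities that satisfy the following assumptions.

**A1** $\Lambda^{-1}\le p\le\Lambda$.

**A2** In the discrete case, $p(x,y,\cdot)\in\Sigma(\beta,L)$ for all $x,y$. In the continuous case, $p\in\Sigma(\beta,L)$.

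No smoothness is imposed on the hidden components. In the discrete case we assume $n\ge m\ge k+1$, since $H_k$ always holds when $m\le k$. Define
$$\Delta_k(p)=\int\inf_{f\in\mathcal N_k}\|p_z-f\|_1\,dz,\qquad \Delta_k^{\rm rk}(p)=\int\inf_{f\in\mathcal R_k}\|p_z-f\|_1\,dz .$$
Up to a factor 2 from normalization, $\Delta_k(p)$ is the $L_1$ distance from $p$ to the set of all densities satisfying $H_k$.

The *critical radius* $\varepsilon_k^*$ is the infimum of those $\varepsilon$ for which some test of $\{p\in\mathcal P: H_k\text{ holds}\}$ against $\{p\in\mathcal P:\Delta_k(p)\ge\varepsilon\}$ has worst-case error probabilities summing to at most $1/3$. We define $\varepsilon_k^{\rm rk}$ in the same way with $\Delta_k^{\rm rk}$. Clearly $\varepsilon_k^{\rm rk}\le\varepsilon_k^*\le1$.

### 2.3 The density as a matrix valued function

Let $F:\mathcal X\to\mathbb R^m$ list an orthonormal system. In the discrete case, $F(x)=\sqrt m\,e_x$. In the continuous case, $F$ lists the orthonormal polynomials of degree at most $\ell$ on the cubes of a dyadic partition of $\mathcal X$, and $m$ is a tuning parameter. In both cases $|F(x)|^2\le Cm$, and the span contains the constants.

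We identify a matrix $B$ with the kernel $F(x)^TBF(y)$. This identification preserves singular values. Put
$$M(z)=\iint F(x)F(y)^Tp(x,y,z)\,dx\,dy,\qquad W=F(X)F(Y)^T .$$
Then $\|p_z-M(z)\|_2\le b_m$, where $b_m=0$ in the discrete case and $b_m=Cm^{-\beta/d_0}$ in the continuous case. When we aim at the rate $\psi_n(D)$ in the continuous case, we take $m\asymp\psi_n(D)^{-d_0/\beta}$. With $\nu=n/m$, both cases then satisfy
$$\nu^{-\beta/(2\beta+D)}\asymp\psi_n(D),\qquad b_m\le C\psi_n(D).\tag{2.1}$$
Under $H_k$, we have $\operatorname{rank}M(z)\le k$ for almost every $z$, and hence for every $z$ by continuity.

Let $\Pi_j$ be the orthogonal projection onto functions of $z$ that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. Its kernel $K_j$ satisfies $|K_j|\le C2^{dj}$ and $\int K_j(z,\cdot)^2=K_j(z,z)$. Assumption A1 and orthonormality give, for matrix valued $B$ and scalar $g$,
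$$\mathbb E\langle W,B(Z)\rangle=\int\langle M,B\rangle,\qquad \mathbb E\langle W,B(Z)\rangle^2\le\Lambda\int\|B\|_2^2,\tag{2.2}$$
$$\|W\|\le Cm,\qquad \|\mathbb E\,g(Z)^2WW^T\|\vee\|\mathbb E\,g(Z)^2W^TW\|\le Cm\int g^2 .\tag{2.3}$$
They also give $\Lambda^{-1}\le\|M(z)\|\le\Lambda$. Taylor's formula and Bessel's inequality give
$$\|M(z)-M(z')\|_2\le C|z-z'|^{\beta\wedge1},\qquad \|M(z)-\Pi_jM(z)\|_2\le C2^{-\beta j}.\tag{2.4}$$

## 3 A Certified Local Polynomial Estimator

Our first step uses two techniques from Zhou's work on low rank matrix valued functions [21]: expansion in local orthonormal polynomials, and uniform operator norm control of a linear estimator by the matrix Bernstein inequality. Since $M$ need not have low rank under the alternative, we add a check of the fit.

For a subsample $I$, the statistic
$$\widetilde M_j^I(z)=\frac1{|I|}\sum_{t\in I}K_j(z,Z_t)W_t$$
is unbiased for $\Pi_jM(z)$. Put $\delta_0=(\nu^{-1}\log n)^{\beta/(2\beta+d)}$. Let $j_0$ and $j_1$ be the least integers with $2^{-\beta j_0}\le\delta_0$ and $2^{-(\beta\wedge1)j_1}\le\delta_0$. Split the sample into three parts of equal size, up to rounding.

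1. For each dyadic cube $Q$ of level $j_1$, with center $z_Q$, compute $\widetilde M_{j_0}(z_Q)$ from the first part. Let $\widehat M_Q$ be its best approximation of rank at most $k$. Set $\widehat M=\widehat M_Q$ on $Q$.
2. Divide the second part into $\lceil C\log n\rceil$ pairs $(I,I')$ of equal blocks. For each $Q$, take the median over the pairs of
$$V=\big\langle\widetilde M^I_{j_0}(z_Q)-\widehat M_Q,\ \widetilde M^{I'}_{j_0}(z_Q)-\widehat M_Q\big\rangle .$$
Reject if some median exceeds $C_1\delta_0^2$.

**Proposition 3.1.** *Let $p\in\mathcal P$, $n\ge C$ and $n\ge m\log n$. For suitable constants and $\delta=C_2\delta_0$, the following hold with probability at least $1-2/n$.*

*(i) If $\operatorname{rank}M(z)\le k$ for all $z$, the procedure does not reject.*

*(ii) If the procedure does not reject, then*
$$\sup_z\|M(z)-\widehat M(z)\|_2\le\delta.\tag{3.1}$$

**Theorem 3.2.** *For every $k\ge1$, we have $\varepsilon_k^*\le C\psi_n(d)\sqrt{\log n}$.*

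Both statements are proved in Section 6.1.

## 4 A Test Based on Minors and Its Upper Bounds

Throughout this section we condition on the first two parts of the sample. We assume (3.1) with $\delta\le1/(4\Lambda)$.

### 4.1 From rank to an integral functional

Let $\Theta(B)$ be the sum of the squares of all minors of $B$ of order $k+1$. Equivalently, it is the elementary symmetric polynomial of degree $k+1$ in the numbers $\sigma_i(B)^2$.

Large singular values amplify the noise in these minors, so we shrink all but the first. Write the singular value decomposition as $\widehat M(z)=\sum_{i\le k}s_iu_iv_i^T$. Let $\Gamma(z)$ multiply $u_i$ by $\min(1,2\delta/s_i)$ for $2\le i\le k$, and let it act as the identity on the orthogonal complement of these vectors. Our target is
$$T=\int\Theta\big(\Gamma(z)M(z)\big)\,dz .$$
It vanishes when $M$ has rank at most $k$ everywhere.

**Lemma 1.** *For every $z$, we have $\Theta(\Gamma(z)M(z))\ge c\,\rho(M(z))^{2k}$.*

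### 4.2 Estimation through a truncated multiscale expansion

Let $P_\wedge$ be the projection onto the antisymmetric tensors in $(\mathbb R^m)^{\otimes(k+1)}$. The multilinear form
$$\Psi(B_1,\dots,B_{k+1};B_1',\dots,B'_{k+1})=\operatorname{tr}\Big(P_\wedge\bigotimes_{i=1}^{k+1}B_iB_i'^{\,T}\Big)$$
equals $\Theta(B)$ when all its arguments equal $B$. Put $H=M-\widehat M$ and write
$$\Gamma M=N_1+N_2+\Gamma H,\qquad N_1=s_1u_1v_1^T,\qquad \|N_2\|_2\le2\sqrt k\,\delta .$$
Expanding $\Psi$ expresses $T$ as a sum of $3^{2k+2}$ terms of the form
$$T_\Phi=\int\Phi_z\big(H(z),\dots,H(z)\big)\,dz .\tag{4.1}$$
Here $\Phi_z$ is a known $r$-linear form, with $0\le r\le2k+2$, and $\Gamma$ is absorbed into it.

Terms with $r=0$ are known. For $r=1$, we use the mean of $\Phi_{Z_t}(W_t)$ over the third part of the sample, minus $\int\Phi_z(\widehat M(z))\,dz$.

For $r\ge2$, we truncate a multiscale expansion, as is done for scalar integral functionals in [10, 17]. Write $H=\sum_{j\ge j_0}H_j$, where
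$$H_{j_0}=\Pi_{j_0}M-\widehat M,\qquad H_j=(\Pi_j-\Pi_{j-1})M\quad(j>j_0).$$
Divide the third part into equal blocks $I_1,\dots,I_r$. Let $\widehat H^i_j$ be obtained from $H_j$ by replacing each $\Pi_lM$ with $\widetilde M_l^{I_i}$. Put
$$\eta_r=\nu^{-\beta/(2\beta+d-d/r)},$$
and let $J$ be the least integer with $2^{-\beta J}\le\eta_r$. For a tuple of levels $j_1,\dots,j_r\ge j_0$, write $w_i=j_i-J$. We *keep* the tuple if
$$\sum_iw_i\le\tfrac12\max_iw_i .\tag{4.2}$$
The estimator is
$$\widehat T_\Phi=\sum_{\text{kept}}\int\Phi_z\big(\widehat H^1_{j_1}(z),\dots,\widehat H^r_{j_r}(z)\big)\,dz .$$
The factor $1/2$ in (4.2) makes both the bias and the variance sums geometric, so no logarithm is lost. Let $\widehat T$ be the sum of the estimators of all terms.

**Proposition 4.1.** *If $\nu\ge(\log n)^{c_0}$ for a large enough constant $c_0$, then $\mathbb E(\widehat T-T)^2\le C\eta_{2k}^{4k}$.*

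The *minor test* rejects if the procedure of Section 3 rejects, or if $\widehat T>C_3\eta_{2k}^{2k}$. Every kept level is $O(\log n)$, so all integrands are piecewise polynomials on $n^{O(1)}$ cubes. The form $\Psi$ is a fixed combination of products of traces. The test therefore runs in polynomial time for fixed $k,\beta,d,d_0$.

**Theorem 4.2.** *Let $k\ge1$. In the discrete case, assume $n\ge m(\log n)^{c_0}$. Within $\mathcal P$, a polynomial time test distinguishes densities with $p_z\in\mathcal R_k$ for almost every $z$ from densities with*
$$\int\rho(p_z)\,dz\ge C\psi_n\Big(d-\frac d{2k}\Big),$$
*with total error at most $1/3$. In particular, $\varepsilon_k^{\rm rk}\le C\psi_n(d-d/(2k))$.*

The proofs are in Sections 6.2–6.4.

**Remark 1.** In the discrete case with $d=1$, this exponent is the one found in [14] for estimating the $L_{2k}$ norm of a regression function. Lemma 1 explains the connection, since $T$ dominates $\int\rho^{2k}$.

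### 4.3 From rank to hidden states

A nonnegative matrix of rank at most two has nonnegative rank at most two [3]. We need a stable version of this fact, with constants independent of the dimension.

**Lemma 2.** *Let $k\le2$, and let $f$ be a kernel with $\Lambda^{-1}\le f\le\Lambda$. Then*
$$\inf_{g\in\mathcal N_k}\|f-g\|_1\le(1+2\Lambda^3)\rho(f).$$

The proof is in Section 6.5. Combining the lemma with Theorem 4.2 gives the following bounds.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, we have $\varepsilon_1^*\le C\psi_n(d/2)$ and $\varepsilon_2^*\le C\psi_n(3d/4)$. Both bounds are attained in polynomial time.*

## 5 Lower Bounds on the Critical Radius

We use mixtures over local perturbations [7] with matching moments [14]. Juditsky and Nemirovski [8] showed that testing positivity of a regression function is almost as hard as estimating it. The boundary of the set of matrices of nonnegative rank three is described in [12]. We do not need that description, but we do need the distance to the model to grow linearly beyond its boundary. This is Lemma 4 below.

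In this section, $L$ and $\Lambda$ are at least a constant that depends only on $k,\beta,d,d_0$.

**Theorem 5.1.** *For every $k\ge1$, we have $\varepsilon_k^*\ge\varepsilon_k^{\rm rk}\ge c\,\psi_n(d-d/(2k))$.*

**Remark 2.** This matches Theorem 4.2 and Corollary 4.3 up to constants, including the dependence on $m$.

**Theorem 5.2.** *For every $k\ge3$, we have $\varepsilon_k^*\ge c\,\psi_n(d)/\log^2n$.*

The proofs are in Sections 6.6 and 6.7.

**Remark 3.** The alternatives in Theorem 5.2 have rank at most $k$ at every $z$. Thus, for $k\ge3$, violations of the inequality constraints are polynomially harder to detect than violations of the rank constraints.

**Remark 4.** We do not determine the logarithmic factor for $k\ge3$, and we make no claim about the running time of the test in Theorem 3.2. Our tests use $\beta,L,\Lambda$. For $k=1$, the results of [15] allow an arbitrary covariate density and unbalanced tables, so they are not contained in ours.

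## 6 Proofs

In the upper bounds we may assume that $n$ is large. For bounded $n$, a large constant $C$ makes the alternatives empty.

### 6.1 Proof of Proposition 3.1 and Theorem 3.2

The matrix Bernstein inequality [20, Theorem 1.6] applies to independent centered $m\times m$ matrices with $\|S_t\|\le u$. If $v=\|\sum\mathbb ES_tS_t^T\|\vee\|\sum\mathbb ES_t^TS_t\|$, it states that
$$\mathbb P\Big(\Big\|\sum S_t\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2}{2v+2ux/3}\Big).$$
Apply it to the centered matrices $K_{j_0}(z_Q,Z_t)W_t$. By (2.3), we can take $u\le Cm2^{dj_0}$ and $v\le Cnm2^{dj_0}$. Moreover, $m2^{dj_0}(\log n)/n\le C\delta_0^2$, and there are at most $n^C$ cubes. Together with (2.4), this shows that with probability at least $1-1/n$,
$$\max_Q\|\widetilde M_{j_0}(z_Q)-M(z_Q)\|\le C\delta_0 .$$

Put $x_Q=\|\Pi_{j_0}M(z_Q)-\widehat M_Q\|_2$. If $M(z_Q)$ has rank at most $k$, truncation at most doubles the operator norm error, and the error has rank at most $2k$. In that case $x_Q\le C\delta_0$ on the above event.

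Now condition on the first part. By (2.2), the covariance operator of $\widetilde M^I_{j_0}(z_Q)$ has norm at most $v'=C2^{dj_0}(\log n)/n$. Hence
$$\mathbb EV=x_Q^2,\qquad \operatorname{Var}V\le2v'x_Q^2+m^2v'^2\le C(\delta_0^2x_Q^2+\delta_0^4).$$
Chebyshev's inequality gives $|V-x_Q^2|\le x_Q^2/2+C\delta_0^2$ with probability at least $3/4$. By Hoeffding's inequality, all the medians satisfy this bound with probability at least $1-1/n$.

Part (i) follows for $C_1$ large. If the procedure does not reject, then $x_Q\le C\delta_0$ for every $Q$, and (2.4) gives part (ii).

For Theorem 3.2, the bound is trivial if $n<m\log n$. Otherwise, reject when the procedure rejects or when
$$\int\inf_{f\in\mathcal N_k}\|\widehat M(z)-f\|_1\,dz>\delta+b_m .$$
Under (3.1), this integral differs from $\Delta_k(p)$ by at most $\delta+b_m$. So the test has total error at most $4/n$ against $\Delta_k(p)>2(\delta+b_m)$. Now apply (2.1) with $D=d$. ∎

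### 6.2 Proof of Lemma 1

Let $t$ be the number of indices with $s_i>2\delta$. Since $s_1\ge\Lambda^{-1}-\delta\ge3\delta$, we have $1\le t\le k$. In the singular bases of $\widehat M$, write
$$M=\begin{pmatrix}A&H_{12}\\H_{21}&A'\end{pmatrix},\qquad \Gamma=\begin{pmatrix}\Gamma_1&0\\0&I\end{pmatrix},\qquad A=\operatorname{diag}(s_1,\dots,s_t)+H_{11}.$$
Every block of $H$ has norm at most $\delta$, and
$$\Gamma_1A=\operatorname{diag}(s_1,2\delta,\dots,2\delta)+\Gamma_1H_{11}.$$
By Weyl's inequality, both $A$ and $\Gamma_1A$ have least singular value at least $\delta$. Also $|\det\Gamma_1A|\ge\delta^{t-1}/(2\Lambda)$.

The matrices $M$ and $\Gamma M$ have the same Schur complement $S=A'-H_{21}A^{-1}H_{12}$. Block elimination gives
$$M=L_1\operatorname{diag}(A,S)\,R,\qquad \Gamma M=L_2\operatorname{diag}(\Gamma_1A,S)\,R .$$
Here $L_1,L_2,R$ are block unit triangular, with off-diagonal blocks $H_{21}A^{-1}$, $H_{21}(\Gamma_1A)^{-1}$ and $A^{-1}H_{12}$. These blocks have norm at most 1. So the three matrices and their inverses have norm at most 2.

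Put $\tau^2=\sum_{i>k-t}\sigma_i(S)^2$. Truncating $S$ to rank $k-t$ shows that $\rho(M)\le4\tau$.

For numbers $\lambda_1\ge\lambda_2\ge\dots\ge0$, the elementary symmetric polynomials satisfy $q!\,e_q(\lambda)\ge(\sum_{i\ge q}\lambda_i)^q$. Indeed, when $q$ distinct indices are chosen one after another, the unused numbers sum to at least $\sum_{i\ge q}\lambda_i$ at every step. Apply this with $q=k+1-t$ and $\lambda_i=\sigma_i(S)^2$ to get
$$\Theta(\Gamma M)\ge16^{-(k+1)}(\det\Gamma_1A)^2\,\frac{\tau^{2q}}{q!}\ge c\,\delta^{2(t-1)}\rho(M)^{2(k+1-t)} .$$
Finally, $\rho(M)\le\delta$ by (3.1). ∎

### 6.3 Proof of Proposition 4.1

*Step 1: the size of the forms.* Consider a term (4.1) of degree $r$. Fill $g$ of its slots with independent standard Gaussian matrices, and fill the others with fixed matrices $B_i$. We claim that
$$\big(\mathbb E\,\Phi_z(\cdots)^2\big)^{1/2}\le\kappa\,m^{g/2}\prod_i\|B_i\|_2,\qquad \kappa=C\delta^{(2k-r)_+}.\tag{6.1}$$

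By antisymmetry, $\Psi$ vanishes if the rank one matrix $N_1$ occupies two unprimed slots or two primed slots. A nonzero term therefore contains at most two copies of $N_1$, and so at least $(2k-r)_+$ copies of $N_2$.

Expand $P_\wedge$ as a signed average of permutations. Then $\Psi$ is a signed average of products of traces. In each product, every argument appears exactly once, and every trace contains at least two arguments.

A trace without Gaussian arguments is bounded by the product of the Frobenius norms of its arguments. Since a transposed standard Gaussian matrix is again standard Gaussian, any other trace has the form $\operatorname{tr}(G_1D_1\cdots G_lD_l)$. Its second moment is
$$\prod_i\|D_i\|_2^2\le m^l\prod_i\|D_i\|^2 .$$
Each $D_i$ is a product of fixed arguments, their transposes, and copies of the contraction $\Gamma$. Distinct traces in a product are independent. Since $\|N_1\|_2\le C$ and $\|N_2\|_2\le C\delta$, this proves (6.1).

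We next show that, for every $r\ge1$,
$$\big(\mathbb E(\widehat T_\Phi-T_\Phi)^2\big)^{1/2}\le C\kappa\,\eta_r^r .\tag{6.2}$$
For $r=1$, (6.1) says that $\Phi_z$ is represented by a matrix of Frobenius norm at most $\kappa\sqrt m$. Then (2.2) gives (6.2). From now on, let $r\ge2$.

*Step 2: the truncation rule.* Put $w_{\max}=\max_iw_i$, $S(w)=\sum_iw_i-w_{\max}$ and $|w|=\max_i|w_i|$. There is $c_1>0$ such that
$$S(w)\le-c_1|w|\ \text{ for kept tuples},\qquad \sum_iw_i\ge c_1|w|\ \text{ for the others}.\tag{6.3}$$
By homogeneity and compactness, it suffices to check the strict signs for $w\ne0$ on two closed cones.

On the cone $S+w_{\max}/2\le0$, suppose that $S\ge0$. Then $w_{\max}\ge0$, so $S=w_{\max}=0$ and $w=0$. On the cone $S+w_{\max}/2\ge0$, a nonzero $w$ has $w_{\max}>0$, and so $\sum_iw_i\ge w_{\max}/2>0$.

*Step 3: bias.* By (2.4) and (3.1), $\sup_z\|H_j(z)\|_2\le C2^{-\beta j}$. Each kept term is estimated without bias, because the blocks are independent. By (6.1) and (6.3), the omitted terms contribute at most
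$$C\kappa\,2^{-\beta rJ}\sum_{w\in\mathbb Z^r}2^{-\beta c_1|w|}\le C\kappa\,\eta_r^r .$$

*Step 4: variance.* Fix a kept tuple and put $\xi_i=\widehat H^i_{j_i}-H_{j_i}$. The fluctuation of its term is a sum over the nonempty sets $A\subset\{1,\dots,r\}$. The summand $R_A$ has $\xi_i$ in the slots $i\in A$ and $H_{j_i}$ in the others.

The entries of $\xi_i$ lie in the range of $\Pi_{j_i}$. By (2.2), its coefficients in an orthonormal basis have covariance at most $(C/n)I$. The second moment of a multilinear form in independent centered vectors is monotone in each covariance. We may therefore replace the coefficients by independent $N(0,C/n)$ variables. After this replacement, each $\xi_i(z)$ has i.i.d. entries of variance at most $C2^{dj_i}/n$.

Let $i_*\in A$ have the largest level in $A$, denoted $j_*$. Given the other fields, $R_A=\int\langle B(z),\xi_{i_*}(z)\rangle dz$ for some $B$. Its conditional second moment is at most $(C/n)\int\|B\|_2^2$. Moreover, $\|B(z)\|_2^2=\mathbb E_G\langle B(z),G\rangle^2$ for a standard Gaussian matrix $G$. Apply (6.1) at each $z$. With
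$$\tau_j=(2^{dj}/\nu)^{1/2},\qquad \omega_j=2^{-\beta j}/\tau_j,$$
we obtain
$$(\mathbb ER_A^2)^{1/2}\le C\kappa\,\nu^{-1/2}\prod_{i\in A\setminus\{i_*\}}\tau_{j_i}\prod_{i\notin A}2^{-\beta j_i}=C\kappa\,2^{-dj_*/2}\prod_{i=1}^r\tau_{j_i}\prod_{i\notin A}\omega_{j_i}.$$
Let $j_{\max}=\max_ij_i$. If $j_*<j_{\max}$, the last product contains $\omega_{j_{\max}}$, and
$$2^{-dj_*/2}\omega_{j_{\max}}\le2^{-dj_{\max}/2}\omega_{j_*}.$$
Since $\nu^{-r/2}2^{d(r-1)J/2}\asymp\eta_r^r$, in either case
$$(\mathbb ER_A^2)^{1/2}\le C\kappa\,\eta_r^r\,2^{dS(w)/2}\prod_{i=1}^r(1\vee\omega_{j_i}).\tag{6.4}$$

For $j\ge j_0$ we have $\omega_j\le\sqrt{\log n}$. Also, $\omega_j>1$ implies $2^j<\nu^{1/(2\beta+d)}$, and hence $J-j\ge c\log_2\nu$. So the last product in (6.4) equals 1 unless $|w|\ge c\log_2\nu$, and it never exceeds $\nu^{r/(2c_0)}$. For $c_0$ large, it is therefore at most $2^{dc_1|w|/4}$. By (6.3), the bounds (6.4) sum to at most $C\kappa\eta_r^r$. This proves (6.2).

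*Step 5: degree $2k$ dominates.* We have $\eta_r^r=\nu^{-\beta r^2/((2\beta+d)r-d)}$. The function $r^2/((2\beta+d)r-d)$ increases for $r\ge2$. Thus $\eta_r^r\le\eta_{2k}^{2k}$ when $r\ge2k$.

For $1\le r<2k$, put $\eta_\infty=\nu^{-\beta/(2\beta+d)}$. Then
$$\eta_\infty^{2k-r}\eta_r^r=\eta_\infty^{2k}\;\nu^{-\frac{\beta d}{(2\beta+d)(2\beta+d-d/r)}}\le\nu^{-c}\eta_{2k}^{2k}.$$
Since $\delta\le C\eta_\infty\sqrt{\log n}$, we get $\delta^{2k-r}\eta_r^r\le C\eta_{2k}^{2k}$ for $c_0$ large. Summing (6.2) over the terms completes the proof. ∎

### 6.4 Proof of Theorem 4.2

Take $c_0\ge2$, so that $\delta\le1/(4\Lambda)$ for large $n$. In the continuous case, $\nu$ grows as a power of $n$, so the condition of Proposition 4.1 holds. Given (3.1), that proposition yields $|\widehat T-T|\le C_3\eta_{2k}^{2k}$ with probability at least $9/10$.

Under the null, $T=0$. Under the alternative, Lemma 1, Jensen's inequality and (2.1) give
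$$T\ge c\Big(\int\rho(p_z)\,dz-b_m\Big)_+^{2k}>2C_3\eta_{2k}^{2k},$$
provided the constant in the theorem is large. The total error is at most $1/5+4/n\le1/3$. The last assertion follows from $\Delta_k^{\rm rk}(p)\le\int\rho(p_z)\,dz$. ∎

### 6.5 Proof of Lemma 2

The leading singular term $a(x)b(y)$ of $f$ can be chosen with $a,b\ge0$, since taking absolute values cannot decrease $\iint fab$. This settles $k=1$.

Let $k=2$. Since $a$ is proportional to $\int f(\cdot,y)b(y)\,dy$, we have $\sup a\le\Lambda^2\inf a$, and likewise for $b$. As $\|a\|_2\|b\|_2\ge\Lambda^{-1}$, it follows that $a(x)b(y)\ge\Lambda^{-5}$.

Let $B=ab+uv$ be the best rank two approximation of $f$. The functions $u(x)$ and $v(y)$ are bounded, and $\|u\|_1\|v\|_1\le\Lambda$. Because $f\ge0$, the negative part of $B$ satisfies $\|B_-\|_2\le\rho:=\rho(f)$.

For $t>0$, define
$$g_1(t)=\|v\|_1\int(u-ta)_+,\qquad g_2(t)=\|u\|_1\int(-v-b/t)_+ .$$
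At a point $(x,y)$ where both integrands are positive, write $u=ta(1+\xi)$ and $-v=(b/t)(1+\zeta)$, with $\xi,\zeta>0$. Then $B_-\ge ab(\xi+\zeta)$. The product of the integrands is therefore
$$ab\,\xi\zeta\le\frac{B_-^2}{4ab}.$$
Integration gives $g_1(t)g_2(t)\le\Lambda^6\rho^2/4$ for every $t$.

Both functions are continuous, $g_1$ vanishes for large $t$, and $g_2$ vanishes for small $t$. Hence some $t$ has $g_1(t)=g_2(t)\le\Lambda^3\rho/2$. The same argument for $(-u,-v)$ gives a number $t'$.

Clip $u$ to $[-t'a,ta]$ and $v$ to $[-b/t,b/t']$. The resulting functions $\bar u,\bar v$ satisfy
$$\|uv-\bar u\bar v\|_1\le\|u-\bar u\|_1\|v\|_1+\|u\|_1\|v-\bar v\|_1\le2\Lambda^3\rho .$$
Finally,
$$ab+\bar u\bar v=\frac{(ta-\bar u)(b-t'\bar v)+(t'a+\bar u)(b+t\bar v)}{t+t'}\in\mathcal N_2 .\qquad∎$$

### 6.6 Proof of Theorem 5.1

Both lower bounds use the following lemma.

**Lemma 3.** *Let $p_0$ be a density bounded away from zero, and fix finitely many disjoint cells in $\mathcal X^2\times[0,1]^d$. For $i=0,1$, let the finitely supported prior $\pi_i$ add to $p_0$ an independent perturbation $g$ on each cell. Assume the following.*

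*(a) Both priors are supported on $\mathcal P$, and $\pi_0$ is supported on $H_k$.*

*(b) On each cell, $\pi_0(g=0)\ge1/2$, and $\mathbb E g^{\otimes j}$ is the same under both priors for $j\le q$.*

*(c) With $[g,g']=10n\int gg'/p_0$ and $g'$ an independent copy of $g$,*
$$\sum_{\rm cells}\ \max_{i}\sum_{j>q}\frac{\mathbb E_{\pi_i}|[g,g']|^j}{j!}\le\frac1{800}.$$

*Then every test of $H_k$ against a set of $\pi_1$-probability at least $0.95$ has total error greater than $1/3$.*

*Proof.* Replace the sample size by a Poisson variable of mean $10n$. It is smaller than $n$ with probability at most $(10e^{-9})^n<0.002$. The data on distinct cells are now independent.

On one cell, the likelihood ratios with respect to $p_0$ satisfy $\mathbb E_{p_0}L_gL_{g'}=\exp[g,g']$. Let $\bar L_i=\mathbb E_{\pi_i}L_g$. Since $\bar L_0\ge1/2$, the $\chi^2$ divergence between the two mixtures is at most
$$2\,\mathbb E_{p_0}(\bar L_1-\bar L_0)^2=2\sum_{j>q}\frac{\|\mathbb E_{\pi_1}g^{\otimes j}-\mathbb E_{\pi_0}g^{\otimes j}\|^2}{j!}\le8\max_i\sum_{j>q}\frac{\mathbb E_{\pi_i}|[g,g']|^j}{j!}.$$
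The tensor norms here are induced by $[\cdot,\cdot]$. The full mixtures therefore have $\chi^2\le e^{0.01}-1$, and total variation distance below $0.06$. The total error is at least $1-0.06-0.05-0.004$. ∎

*Common notation.* For an exponent $D$, put
$$h=1/\lceil C_0\psi_n(D)^{-1/\beta}\rceil,\qquad \alpha=\gamma h^\beta,$$
where $C_0\ge1$ is a large constant and $\gamma$ is a small one. In the continuous case, we now let $m=h^{-d_0}$. In both cases,
$$\alpha\asymp\psi_n(D),\qquad \lambda:=\frac nm\,\alpha^2h^d\le\gamma^2h^{d-D}.\tag{6.5}$$
Fix a smooth nonzero $\varphi:(0,1)^d\to[0,1]$ with compact support. Let $\varphi_Q$ be its rescaled copy on each cube $Q$ of the grid of side $h$.

We also use an identity. For $k\ge2$, let $w_1,\dots,w_k\in\mathbb R^{k-1}$ be the vertices of a simplex with mean zero and identity covariance. For $u,v\in\mathbb R^{k-1}$ and $a\ge0$,
$$1+a\langle u,v\rangle=\frac1k\sum_{l=1}^k\big(1+\sqrt a\langle u,w_l\rangle\big)\big(1+\sqrt a\langle v,w_l\rangle\big).\tag{6.6}$$
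All factors are positive when $u,v$ are bounded and $a$ is small.

*Random directions.* Take $D=d-d/(2k)$. Define a random function $u$ on $\mathcal X$ as follows. In the discrete case, it is a vector of independent signs minus their average. In the continuous case, fix a smooth, nonzero, compactly supported bump with mean zero and values in $[-1,1]$. Place a rescaled copy with an independent sign on each of the $m$ cubes of side $h$.

In both cases, $u$ has a symmetric law, $\int u=0$ and $|u|\le2$. For an independent copy $u'$, Khintchine's inequality gives
$$\mathbb E\Big|\int uu'\Big|^j\le(j/m)^{j/2}.$$
The Gram matrix of $k$ independent copies has least eigenvalue at least $c$ with probability at least $c$, uniformly in $m\ge k+1$. For large $m$ this follows from the law of large numbers. For each of the remaining values of $m$, linear independence has positive probability.

*The priors.* Let $p_0=1$. On the cell $\mathcal X^2\times Q$, put
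$$g(x,y,z)=\alpha\varphi_Q(z)\sum_{i=1}^ks_iu_i(x)v_i(y),$$
where the $u_i$ and $v_i$ are independent copies of $u$. Independently of them, set $s=0$ with probability $1/2$. Otherwise, draw $s$ uniformly from the vectors in $\{0,1\}^k$ with an odd number of zeros under $\pi_0$, and with an even number of zeros under $\pi_1$.

For $\gamma$ small, both priors are supported on $\mathcal P$. Under $\pi_0$, at most $k-1$ terms are present on each cube. So $H_k$ holds by (6.6), or trivially if $k=1$.

Any $k-1$ coordinates of $s$ have the same law under both priors. By symmetry, a term in the expansion of $\mathbb Eg^{\otimes j}$ vanishes unless each index $i$ occurs an even number of times. For $j\le2k-1$, the surviving terms involve at most $k-1$ indices. This proves (b) with $q=2k-1$.

The Khintchine bound gives $\mathbb E|[g,g']|^j\le(Cj\lambda)^j$. By (6.5), the sum in (c) is at most $Ch^{-d}\lambda^{2k}\le C\gamma^{4k}$. Thus (c) holds for $\gamma$ small.

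*Separation.* Call a cube good if $s=(1,\dots,1)$ and the Gram matrices $G_u,G_v$ both have least eigenvalue at least $c$. Under $\pi_1$, the cubes are good independently, each with probability bounded below. For $C_0$ large, a fixed positive fraction of them is good with probability at least $0.95$.

On a good cube, put $u_0=v_0=1$ and consider the map
$$f\mapsto\Big(\iint f\,u_iv_l\Big)_{0\le i,l\le k}.$$
It sends $\mathcal R_k$ to singular matrices, and the image of $f$ has norm at most $C\|f\|_1$. It sends $p_z$ to $\operatorname{diag}(1,\alpha\varphi_Q(z)G_uG_v)$, whose least singular value is at least $c\alpha\varphi_Q(z)$. Integration over the good cubes gives $\Delta_k^{\rm rk}(p)\ge c\alpha$. Lemma 3 and (6.5) complete the proof. ∎

### 6.7 Proof of Theorem 5.2

Put $k'=k+1$, and consider the $k'\times k'$ matrix
$$P^\circ=\frac{k'}2\left[\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}\oplus2I_{k-3}\right].$$
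The first block is the classical matrix of rank three and nonnegative rank four, see [3]. Indeed, it has eight nonzero entries, and a rectangle inside its support covers at most two. Every rectangle inside the support of $P^\circ$ lies in a single block. Thus $P^\circ$ has rank $k$ and does not belong to $\mathcal N_k$.

The matrix $G=P^\circ-\mathbf 1\mathbf 1^T$ has zero row and column sums, and rank $k-1$. Define
$$P(a)=\mathbf 1\mathbf 1^T+aG,\qquad a_*=\max\{a\in[0,1]:P(a)\in\mathcal N_k\}.$$
The maximum exists because the matrices in $\mathcal N_k$ form a closed set. We have $a_*<1$, and (6.6) gives $a_*>0$.

**Lemma 4.** *For $a\in[a_*,1]$ and $B\in\mathcal N_k$, we have $\|P(a)-B\|\ge c(a-a_*)$.*

*Proof.* Write $P=P(a)$ and $\eta=\|P-B\|$. We may assume that $\eta$ is below a small constant. The matrix $P$ has rank $k$ and $\sigma_k(P)\ge c$. Hence $B$ has rank $k$, and its pseudoinverse $B^+$ has bounded norm.

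Put $R=I+B^+(P-B)$. Then $B'=BR=BB^+P$ is within $\eta$ of $P$, and its rows lie in the row space of $P$. So it has the same row space as $P$, and $\|B'^+\|\le C$. With $S=I+(P-B')B'^+$, we obtain
$$P=SBR,\qquad \|S-I\|+\|R-I\|\le C\eta .$$

Let $E=(1-\mu)I+\mu\mathbf 1\mathbf 1^T/k'$, where $\mu=C'\eta\le1$. All entries of $E$ are at least $\mu/k'$. For $C'$ large, both $ES$ and $RE$ therefore have nonnegative entries. Consequently,
$$P\big((1-\mu)^2a\big)=EPE=(ES)B(RE)\in\mathcal N_k .$$
Thus $(1-\mu)^2a\le a_*$, which gives $a-a_*\le2\mu$. ∎

*Matching moments across the boundary.* Let $q=\lceil C\log n\rceil$. Let $t_0,\dots,t_q\in[-1,0]$ be the extreme points of the shifted Chebyshev polynomial $T_q(1+2t)$. Lagrange interpolation gives coefficients $\theta_i$ such that
$$f(q^{-2})=\sum_i\theta_if(t_i)\quad\text{whenever }\deg f\le q .$$
These coefficients alternate in sign. Hence
$$\sum_i|\theta_i|=T_q(1+2q^{-2})\le\cosh2<4,\qquad \sum_i\theta_i=1 .$$
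The measures $\sum_i(\theta_i)_+\delta_{t_i}$ and $\delta_{q^{-2}}+\sum_i(\theta_i)_-\delta_{t_i}$ have the same moments of orders $0,\dots,q$. Their common mass is at most $5/2$.

Normalize both, and mix each equally with a point mass at zero. This gives laws $\mu_0,\mu_1$ with the same first $q$ moments. The law $\mu_0$ is supported on $[-1,0]$, while $\mu_1(\{q^{-2}\})\ge1/5$.

*Embedding in $\mathcal X$.* Use (6.5) with $D=d$. Choose functions $\chi_1,\dots,\chi_{k'}:\mathcal X\to[0,1]$ with disjoint supports and equal integrals. We require $\chi_i=1$ on disjoint sets $\mathcal X_{i,1},\dots,\mathcal X_{i,N}$, each of measure $1/m$, where $cm\le N\le m$. We also choose a function $\zeta$ supported on these sets.

- In the discrete case, $\chi_i$ is the indicator of $N=\lfloor m/k'\rfloor$ symbols. The sets $\mathcal X_{i,l}$ are singletons, and $\zeta=1$ on them.
- In the continuous case, the $\chi_i$ are translates of a fixed smooth function that equals 1 on a cube. The sets $\mathcal X_{i,l}$ are cubes of side $h$. On each of them, $\zeta$ is a rescaled copy of a fixed smooth, nonzero, compactly supported bump with values in $[0,1]$.

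In both cases, the average $\bar\zeta$ of $\zeta$ over $\mathcal X_{i,l}$ is a positive constant.

*The priors.* Put
$$\bar G(x,y)=\sum_{i,j}\chi_i(x)\chi_j(y)G_{ij},\qquad p_0=1+a_*\bar G .$$
The cells are the sets $(\bigcup_i\mathcal X_{i,l})\times\mathcal X\times Q$. On the cell indexed by $(l,Q)$, let
$$g(x,y,z)=\alpha\,t_{l,Q}\,\zeta(x)\varphi_Q(z)\bar G(x,y),$$
where the $t_{l,Q}$ are independent, with law $\mu_i$ under $\pi_i$.

Each resulting function has the form $p=1+a(x,z)\bar G(x,y)$, with $|a(x,z)-a_*|\le\alpha$. It integrates to one because $\int\bar G(x,y)\,dy=0$. For $\gamma$ small, its values lie in $[(1-a_*)/2,\,k']$. So it belongs to $\mathcal P$ when $L$ and $\Lambda$ are large enough.

Under $\pi_0$, we have $0\le a(x,z)\le a_*$. For $s\in[0,1]$, define the probability vector
$$w_s(x)=\frac{\mathbf 1}{k'}+s\sum_i\chi_i(x)\Big(e_i-\frac{\mathbf 1}{k'}\Big).$$
Then $p(x,y,z)=w_{a(x,z)/a_*}(x)^TP(a_*)\,w_1(y)$. Since $P(a_*)\in\mathcal N_k$, the hypothesis $H_k$ holds.

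Conditions (a) and (b) of Lemma 3 are now verified. Each cell has measure $k'h^d/m$, so $|[g,g']|\le C\lambda\le1/2$ for $\gamma$ small. There are at most $mh^{-d}\le Cn$ cells. The sum in (c) is at most $Cn2^{-q}$, which is below $1/800$ by the choice of $q$.

*Separation.* For each $Q$, let $\mathcal L_Q=\{l:t_{l,Q}=q^{-2}\}$. For $C_0$ large, with $\pi_1$-probability at least $0.95$, the average of $|\mathcal L_Q|/N$ over the cubes is at least $1/10$.

Map a kernel $f$ to the $k'\times k'$ matrix whose $(i,j)$ entry is the integral of $f$ over
$$\Big(\bigcup_{l\in\mathcal L_Q}\mathcal X_{i,l}\Big)\times\Big(\bigcup_{l\le N}\mathcal X_{j,l}\Big).$$
This map preserves $\mathcal N_k$, and the image of $f$ has norm at most $\|f\|_1$. For $z\in Q$, it sends $p_z$ to
$$\frac{|\mathcal L_Q|\,N}{m^2}\;P\big(a_*+\alpha q^{-2}\bar\zeta\,\varphi_Q(z)\big).$$
By Lemma 4,
$$\inf_{f\in\mathcal N_k}\|p_z-f\|_1\ge c\,\frac{|\mathcal L_Q|}N\,\alpha q^{-2}\varphi_Q(z).$$
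Integration gives $\Delta_k(p)\ge c\alpha q^{-2}\ge c\,\psi_n(d)/\log^2n$. Lemma 3 completes the proof. ∎
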